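# Scout: Learning the Critical Batch Size in Linear Regression, and What It Must Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch size schedules are either tuned offline or steered by statistics such as the gradient noise scale. We determine how well the batch size can be learned during training. Our setting is Gaussian linear regression with arbitrary covariance, a known stable peak learning rate, and a signal no larger than the label noise. Let $S$ be the number of steps that full-batch gradient descent needs to reach excess risk $\varepsilon$. Let $N$ be the fewest samples that any SGD schedule under the peak learning rate needs, with any convex averaging of its iterates.

We show that on every instance, one batch size reaches risk $O(\varepsilon)$ in $O(S)$ steps and $O(N)$ samples. We then introduce *Scout*, an online rule that restarts SGD at different batch sizes. It matches both costs up to logarithms if it is told $\varepsilon$, or if the full-batch loss curve has no plateau. Without either condition, no optimizer that uses mini-batch gradients and losses can do this. An optimizer that finishes easy instances within $T$ steps must spend $\Omega(S/T^2)$ times too many samples on some instance that needs $O(S)$ steps. With momentum, Scout attains this tradeoff up to logarithmic factors, for every $T$ above a polylogarithmic threshold.

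## 1 Introduction

A training run has two costs. The number of samples sets the compute, and the number of serial steps sets the wall-clock time. The batch size trades one for the other. McCandlish et al. [1] observed that batch size $B$ needs about $S+N/B$ steps, where $S$ and $N$ are the smallest possible step and sample counts. The ratio $N/S$ is the critical batch size (CBS).

The CBS grows with the length of training [2], which motivates batch ramps. Meterez et al. [3] ask which ramp minimizes serial runtime at no loss in performance. Their scheduler, Seesaw, converts a tuned learning rate schedule into an equivalent ramp, starting from an estimate of the CBS. Other proposals try to read the batch size off the run itself, using the gradient noise scale [1, 4] or short branched runs [5]. To our knowledge, none of these is known to compete with the best schedule for the problem at hand. This leads to our question: *can a training run discover the batch size that is optimal in both steps and samples, and at what price?*

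### 1.1 Theoretical Contributions

All results are for Gaussian linear regression under the two assumptions of Section 4.1: a known stable peak learning rate, and a signal no larger than the noise. Here "reaching $\varepsilon$" allows a constant factor in the risk. We first identify the best that any tuned schedule can do.

**Theorem (Informal version of Theorem 1).** *On every instance, the best SGD schedule at batch size $B$ takes $\Theta(S+N/B)$ steps, and $N$ has an explicit spectral formula. In particular, no ramp beats the best constant batch size with tail averaging by more than constant factors.*

The main results concern a learner that does not know the instance.

**Theorem (Informal version of Theorem 2).** *Scout reaches $\varepsilon$ in $\tilde O(S)$ steps and $\tilde O(N)$ samples if it is told $\varepsilon$, or if the full-batch loss has no plateau. Without either condition, for any $T\ge1$, Scout with momentum takes $\tilde O(\sqrt S+T)$ steps and $\tilde O(N(1+S/T^2))$ samples.*

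**Theorem (Informal version of Theorem 3).** *Consider any mini-batch optimizer that is not told $\varepsilon$. If it finishes within $T$ steps whenever logarithmically many suffice, then it wastes a factor $\Omega(S/T^2)$ in samples on some instance that needs $O(S)$ steps.*

So in the worst case, a target-free rule that is nearly optimal in steps consumes about $N\cdot S$ samples. This is the cost of spending the entire tuned sample budget on every step. The lower bound covers Adam, preconditioned methods, and every statistic computed from mini-batch losses and gradients.

Knowing the token budget $P$ does not tell a run when to stop either. A rule that never loses more than a constant factor in risk must run for $\Omega(P^{1/3})$ steps on some instance where $O(\log P)$ suffice (Corollary 1).

### 1.2 Algorithmic Contributions

Scout compares two runs on equally many samples, one with half the batch size of the other. It prefers the smaller batch only if the gain exceeds a measured noise level. That level is the effect of gradient noise over the whole run, not over one step. The distinction matters: a batch size that follows the one-step noise scale wastes a polynomial factor even on power-law problems (Proposition 1).

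## 2 Related Work

**Choosing the batch size.** The law $S+N/B$ was proposed in [1] on the basis of experiments and a local model. The norm test [4] keeps the batch size proportional to the gradient noise scale. Merrill et al. [5] compare branched runs, and Scout builds on that idea. Optimal schedules have been derived for a known power-law model [6] and from convex upper bounds [7]. The minimax value of feedback at fixed step and sample budgets is studied in [8]. We instead compete with the best schedule on each instance, in both costs.

**SGD for linear regression.** Our SGD upper bounds use the standard bias–variance analysis of tail averaging [9, 10], from which [2] derives CBS scaling laws. The new part of Theorem 1 is the lower bound for all joint schedules and averaging weights, including schedules with temporarily unstable noise. Momentum is known to enlarge the useful batch size [11, 12], and we use it only as a tool.

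**Adaptation.** Comparing estimators against their noise level goes back to Lepski [13]. Our plateau parameter resembles the polished tail condition of [14]. The closest lower bound in spirit is that of Blanchard et al. [15], for early stopping when spectral coefficients are revealed in order. Carmon and Hinder [16] study the price of unknown scale parameters in stochastic convex optimization. Neither treats the joint cost of steps and samples for general mini-batch optimizers.

**Query lower bounds.** Braverman et al. [17] show that a Wishart matrix keeps a Wishart remainder after adaptive matrix–vector products. Lemma 3 uses their argument. The hardness of testing rank from such products appears in [18], and recent bounds for linear systems appear in [19]. These works bound the cost of hard instances. Theorem 3 bounds what must be paid on easy instances because hard ones exist.

## 3 Scout: Algorithmic Details

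We rescale so that the peak learning rate is $1$. Write $H$ for the feature covariance, $\lambda_i$ for its eigenvalues, and $\sigma^2$ for the label noise. With $\varphi_t(\lambda)=\min\{1,\lambda t\}$, define
$$D(t)=\sum_i\varphi_t(\lambda_i)^2,\qquad M(t)=\sum_i\lambda_it\,\varphi_t(\lambda_i).$$

An averaged run of about $\tau$ steps on $n$ samples is stable once $n\gtrsim M(\tau)$, and its variance is about $\sigma^2D(\tau)/n$. If doubling $\tau$ lowers the loss by more than this variance, the run is limited by steps and the batch should shrink. Otherwise Scout doubles the number of samples.

Scout uses three subroutines, each on fresh samples.

- **Run$(\tau,n)$** takes $2\tau$ SGD steps from $w_0=0$, with learning rate $1$ and batch size $\lceil n/(2\tau)\rceil$. It returns the average of $w_\tau,\dots,w_{2\tau-1}$.
- **Compare$(w,w')$** returns $2\langle g,w-w'\rangle$, where $g$ is a gradient on $n$ samples at $(w+w')/2$. This is an unbiased estimate of the difference in mean squared error.
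- **Probe$(\tau,n)$** is a randomized trace estimate [20] of $D(\tau)$. It draws one feature vector $x$ and, if $\tau=1$, sets $v=x$. Otherwise $v$ is the output of Run$(\tau,n)$ with each gradient replaced by $\widehat Hw-x$, where $\widehat H$ is the covariance of the current batch. It returns the mean of $\langle x_i,v\rangle^2$ over $n$ further samples.

Below, $C_0$ is a large absolute constant, and $j_0$ is the least index such that $2^j\ge (C_0j^3)^2$ for all $j\ge j_0$.

> **Algorithm 1: Scout**
>
> **Inputs:** lookahead $\tau_0\ge1$ and tolerance $\varepsilon_0\ge0$. Use $\varepsilon_0=0$ if no target is known.
>
> Set the current output $\hat w\gets0$.
>
> **For** each level $j=j_0,j_0+1,\dots$, set $n=2^j$ and $q=C_0j^3$. Let $\hat\sigma^2$ be twice the mean of $y^2$ on $n$ samples. Then, **for** each stage $\tau=1,2,4,\dots$:
>
> 1. Set $\hat D(\tau)=1+8q^2\,\mathrm{Probe}(\tau,n)$ and $\hat M=\sum_{t=1,2,4,\dots,\tau}(\tau/t)\hat D(t)$.
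> 2. If $n<q^2\hat M$, go to the next level.
> 3. Set $w=\mathrm{Run}(\tau,n)$ and $w'=\mathrm{Run}(2\tau,n)$. If $\mathrm{Compare}(\hat w,w)>0$, set $\hat w\gets w$.
> 4. Set $\hat\Delta=\mathrm{Compare}(w,w')$ and $V=32q^2\hat\sigma^2\hat D(\tau)/n$. If $\tau\ge\tau_0$ and $\max\{\hat\Delta,\varepsilon_0\}<V$, go to the next level.

Our step and sample counts include every restart, probe and comparison.

### 3.1 Extension to Momentum

The momentum version changes only Run. It takes $T=\lceil2\sqrt{\tau\log_2n}\rceil$ steps at batch size $\lceil n/T\rceil$:
$$w_1=w_0-g_0,\qquad w_{t+1}=2(w_t-g_t)-w_{t-1}.$$
It returns $\sum_{t\le T}\Pr(|Y|=t)\,w_t$, where $Y$ is a sum of $\tau$ independent uniform signs. These weights come from the classical Chebyshev expansion of a monomial [21].

### 3.2 Achievable Speedups

As an example, take $\lambda_i=i^{-a}/2$ with $a>1$, signal $\lambda_i(w_i^\star)^2\asymp i^{-1-a\zeta}$ with $\zeta>0$, noise $\sigma\asymp1$, and large enough dimension. The full-batch loss is then $\asymp t^{-\zeta}$, while $D(t)\asymp t^{1/a}$ and $M(t)\asymp t$. Theorem 1 gives
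$$S\asymp\varepsilon^{-1/\zeta},\qquad N\asymp S+S^{\zeta+1/a}.$$
Scout attains both up to logarithms without knowing $a$, $\zeta$, $\sigma$ or $\varepsilon$. A batch size at the gradient noise scale uses $\Omega(S^2)$ samples, which is polynomially worse whenever $\zeta+1/a<2$.

## 4 Theoretical Analysis

**Setup and notation.** The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. An instance is
$$x\sim\mathcal N(0,H),\qquad y\mid x\sim\mathcal N(\langle w^\star,x\rangle,\sigma^2),\qquad H\succ0.$$
We write $\mathcal E(w)=\|w-w^\star\|_H^2$, which is twice the excess risk. Gradient descent from $0$ with step size $1$ has error
$$b(t)=\sum_i m_i(1-\lambda_i)^{2t},\qquad m_i=\lambda_i(w_i^\star)^2,$$
in the eigenbasis of $H$. We use this formula for all real $t\ge0$.

A *schedule* is a deterministic list of learning rates $\eta_t\in(0,1]$ and batch sizes $B_t\ge1$, together with weights $a_t\ge0$ that sum to $1$. It runs SGD from $0$ and outputs $\sum_ta_tw_t$. It may depend on the instance and on the target. Define
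$$S(\varepsilon)=\min\{t\in\mathbb N:b(t)\le\varepsilon\},\qquad N(\varepsilon)=\min\Big\{\sum_tB_t:\ \mathbb E\,\mathcal E(\text{output})\le\varepsilon\Big\}.$$
The mean error of a $T$-step schedule is at least $(1-\lambda_i)^T|w_i^\star|$ in each coordinate. So no schedule reaches $\varepsilon$ in fewer than $S(\varepsilon)$ steps, and $N(\varepsilon)\ge S(\varepsilon)$.

An *optimizer* is any randomized procedure of the following form. In each step it adaptively chooses $B$, $w$ and $c\in\{0,1\}$. On $B$ fresh samples, it receives
$$\frac1B\sum_i x_i(\langle x_i,w\rangle-cy_i)\qquad\text{and}\qquad\frac1B\sum_i(\langle x_i,w\rangle-cy_i)^2 .$$
It then announces an output. The choice $c=0$ gives Hessian–vector products. Scout is an optimizer in this sense: a batch of size one reveals $x$ up to sign, which is all Probe needs.

### 4.1 Main Results

Every instance below satisfies two assumptions.

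**Assumption 1 (Stable peak learning rate).** $H\preceq I/2$. Before rescaling, this says that the known peak learning rate is at most $1/(2\lambda_{\max})$.

**Assumption 2 (Bounded signal).** $b(0)\le\sigma^2$.

Assumption 2 plays the role of the bounded risk assumption in [3], but it concerns only the initial point.

We call a target *admissible* if $0<\varepsilon<b(0)/16$. Larger targets are met at initialization, up to a factor $16$. Define $t_\varepsilon$ by $b(t_\varepsilon)=4\varepsilon$. Since $b(t)\ge4^{-t}b(0)$, we have $1<t_\varepsilon\le S(\varepsilon)$. Let
$$Q(\varepsilon)=t_\varepsilon+M(t_\varepsilon)+\frac{\sigma^2D(t_\varepsilon)}{\varepsilon}.$$

**Theorem 1 (Critical batch size law).** *For every instance and admissible $\varepsilon$:*

1. *$N(\varepsilon)\gtrsim Q(\varepsilon)$.*
2. *For every $B\ge1$, tail-averaged SGD with batch size $B$ and a suitable constant learning rate reaches expected error $5\varepsilon$ in $O(t_\varepsilon+Q(\varepsilon)/B)$ steps. This is $O(S(\varepsilon)+N(\varepsilon)/B)$.*

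*In particular, $N(5\varepsilon)\lesssim Q(\varepsilon)\lesssim N(\varepsilon)$.*

Conversely, a schedule with batch sizes at most $B$ needs at least $\max\{S(\varepsilon),N(\varepsilon)/B\}$ steps to reach $\varepsilon$.

To state the guarantee for Scout, define the *plateau parameter*
$$K(\varepsilon)=\sup_{1\le t\le2S(\varepsilon)}\frac{b(t)}{b(t)-b(2t)}.$$
If $b$ at least halves whenever $t$ is multiplied by some $R\ge2$, then convexity of $b$ gives $K\le2R$. This covers power-law loss curves.

**Theorem 2 (Learning the batch size).** *On every instance, with probability at least $0.9$, the following holds for all admissible $\varepsilon\ge\varepsilon_0$ at once. Write $S=S(\varepsilon)$, $N=N(\varepsilon)$ and*
$$G=1+\min\Big\{\frac{S}{\tau_0},\ K(\varepsilon),\ \frac{\varepsilon}{\varepsilon_0}\Big\}.$$
*Scout attains $\mathcal E(\hat w)\le50\varepsilon$, and keeps it from then on, after $O(GN\log^{19}N)$ samples and*

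- *$O\big((S+\tau_0)\log N\big)$ steps with SGD, or*
- *$O\big(\sqrt{S+\tau_0}\,\log^{3/2}N\big)$ steps with momentum.*

We have not optimized the logarithms.

### 4.2 Can We Do Better?

The next theorem shows that the factor $S/\tau_0$ is unavoidable. The optimizer may know $\sigma$ and all parameters of the theorem. It is not told the target.

**Theorem 3 (Price of an unknown target).** *For every $\Gamma\ge1$ there are $c,C>0$ with the following property. Let $T\ge1$ be an integer and let $R\ge CT^2$. For every optimizer, there is an instance with $\sigma=1$ and dimension $O(T)$, and an admissible $\varepsilon$, for which one of the following holds.*

- **(a) Too many steps.** *$S(\varepsilon)\le\log_2R$ and $N(\varepsilon)\le CR^2$. With probability at least $1/3$, no output in the first $T$ steps has error at most $\Gamma\varepsilon$.*
- **(b) Too many samples.** *$S(\varepsilon)\le CR$ and $N(\varepsilon)\le CTR$. With probability at least $1/2$, no output produced within $c(R/T^2)N(\varepsilon)$ samples has error at most $\Gamma\varepsilon$.*

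Theorems 2 and 3 match up to logarithms. Take $\Gamma=50$ and $T$ at least a large multiple of $\log^2R$. Run Scout with momentum, $\varepsilon_0=0$, and $\tau_0$ a small multiple of $T^2/\log^3R$. It finishes within $T$ steps on every instance with the parameters in (a). On every instance with the parameters in (b), its sample overhead is $O((R/T^2)\log^{22}R)$.

Pretraining runs usually know their token budget. Let $\mathcal E^\star(P)$ be the best expected error of a schedule with at most $P$ samples.

**Corollary 1 (Known budget).** *There are absolute constants $c,C>0$ with the following property. Let $P\ge CT^3$. For every optimizer that knows $P$, uses at most $P$ samples and decides when to halt, one of the following holds.*

- **(a)** *With probability at least $1/3$, it takes more than $T$ steps on an instance where a schedule with $O(\log P)$ steps and at most $P$ samples has error $O(\mathcal E^\star(P))$.*
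- **(b)** *On some instance, with probability at least $1/2$, its final error is at least $c\sqrt{P/T^3}\,\mathcal E^\star(P)$.*

Finally, consider the gradient noise scale. Let $\Sigma(w)$ be the covariance of a one-sample gradient, and let $\nabla_t=H(w_t-w^\star)$.

**Proposition 1 (Gradient noise scale).** *Run SGD with learning rate $1$ and batch sizes $B_t\ge\operatorname{tr}\Sigma(w_t)/\|\nabla_t\|^2$. Then $\mathbb E\,\mathcal E(w_T)\ge b(T)$. With probability at least $0.9$, for every $T$, the first $T$ steps use at least $T^2\operatorname{tr}(H)/10$ samples.*

## 5 Discussion and Conclusions

In our setting a critical batch size always exists, and it can be found cheaply once the target is known. Without a target, a run cannot tell a loss that has converged from one that sits on a plateau. The first calls for larger batches and the second for more steps. Theorems 2 and 3 give the cost of this ambiguity, up to logarithms.

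The results have several limits. The upper bounds are for quadratic losses with bounded signal, and they lose constant factors in the risk. They therefore do not rank constant speedups such as Seesaw's. The benchmark excludes learning rates above the stable peak. Scout restarts its runs, and we have not tested it empirically. Language model loss curves are often close to power laws, which suggests that a practical version could avoid the worst case.

## A Proofs for Section 4.1

### A.1 Preliminaries

The functions $D\le M$ are nondecreasing, and each grows by at most a factor $4$ when $t$ doubles. We write $\Phi_\tau=\varphi_\tau(H)$. We often use $1-x\ge4^{-x}$ for $0\le x\le1/2$.

Let $\xi$ be the noise in a gradient at $w$ with batch size $B$. Put $\delta=w-w^\star$ and $\rho^2=\sigma^2+\|\delta\|_H^2$. The Gaussian fourth moment formula gives $\operatorname{Cov}\xi=(\rho^2H+H\delta\delta^\top H)/B$. Hence
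$$\frac{\rho^2}BH\preceq\operatorname{Cov}\xi\preceq\frac{2\rho^2}BH.\tag{1}$$
The same bounds hold inside Probe, with $\rho^2=\|w\|_H^2$.

For the SGD version of Run, set $\ell=1$ and $r_\tau(\lambda)=\tau^{-1}\sum_{t=\tau}^{2\tau-1}(1-\lambda)^t$. For the momentum version, set $\ell=\log_2n$ and $r_\tau(\lambda)=(1-\lambda)^\tau$. In both cases,
$$(1-\lambda)^{2\tau}\le r_\tau\le(1-\lambda)^\tau,\qquad r_{2\tau}\le(1-\lambda)^\tau r_\tau.\tag{2}$$

**Lemma 1 (One run).** *Let $n\ge C\ell^2(\tau+M(\tau))$ for a large absolute constant $C$. Then Run$(\tau,n)$ uses at most $2n$ samples, and the following hold.*

1. *Its output $w$ satisfies $H^{1/2}(w-w^\star)=-r_\tau(H)H^{1/2}w^\star+Z$, where $\mathbb EZZ^\top\preceq O(\ell\sigma^2/n)\,\Phi_\tau^2$. For SGD, $\mathbb EZ=0$.*
2. *In Probe with $\tau\ge2$ and $x=H^{1/2}z$, we have $H^{1/2}v=(I-r_\tau(H))z+Z$, where $\mathbb E[\|Z\|^2\mid z]\lesssim\ell^3(1+D(\tau))\|\Phi_\tau z\|^2/n$.*

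*Proof.* Let $T\le n$ be the number of steps and $B$ the batch size, so that $n\le BT\le2n$. Let $w^\circ$ be the zero of the mean gradient. Thus $w^\circ=w^\star$ in part 1, and $w^\circ=H^{-1}x$ in part 2, where we condition on $x$. Solving the recursion gives
$$w_t=(I-p_t(H))w^\circ-\sum_{s<t}h_{t,s}(H)\xi_s.$$
Let $a_t$ be the output weights, and put $F_s=\sum_{t>s}a_th_{t,s}$. We claim that, for $t\le T$,
$$|p_t|\le1,\quad |1-p_t|\lesssim\ell\varphi_\tau,\quad\sum_{s<t}\lambda^2h_{t,s}^2\lesssim\frac{\ell^2\lambda\tau\varphi_\tau}T,\quad\sum_{s<T}\lambda^2F_s^2\lesssim\frac{\ell\varphi_\tau^2}T.\tag{3}$$

For SGD, $p_t=(1-\lambda)^t$ and $h_{t,s}=(1-\lambda)^{t-s-1}$. Therefore $\sum_sh_{t,s}^2\le\min\{2\tau,1/\lambda\}$ and $\lambda F_s\le\varphi_\tau/\tau$, which gives (3).

For momentum, write $\cos\theta=1-\lambda$, so that $\sin^2\theta\ge\lambda$. Then
$$p_t=\cos t\theta,\qquad h_{t,s}=\kappa_s\frac{\sin((t-s)\theta)}{\sin\theta},$$
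with $\kappa_0=1$ and $\kappa_s=2$ for $s\ge1$. We have $1-p_t\le\min\{2,t^2\lambda\}$, $|h_{t,s}|\le2\min\{T,\lambda^{-1/2}\}$ and $T^2\le9\ell\tau$. These give the first three bounds in (3).

For the fourth, first note that $|F_s|\le2\mathbb E|Y|\le2\sqrt\tau$. The nonzero weights $a_t$ with $t\ge1$ lie on a progression with difference $2$. They are nonincreasing and of size $O(\tau^{-1/2})$. Partial sums of $\sin((t-s)\theta)$ along this progression are at most $1/\sin\theta$ in absolute value. Summation by parts gives $|F_s|\lesssim1/(\lambda\sqrt\tau)$. Hence $\lambda|F_s|\lesssim\varphi_\tau/\sqrt\tau$, and (3) follows.

*Noise.* Let $\bar\rho^2$ be the largest value of $\rho^2$ along the mean trajectory. By (3), $\bar\rho^2\le2\sigma^2$ in part 1, and $\bar\rho^2\lesssim\ell^2\|\Phi_\tau z\|^2$ in part 2. Let $U=\max_t\mathbb E\|w_t-\mathbb Ew_t\|_H^2$. The $\xi_s$ are martingale differences, so (1) and (3) give
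$$U\lesssim(\bar\rho^2+U)\,\ell^2M(\tau)/n.$$
For large $C$, this implies $U\le\bar\rho^2$. By (1) and (3) again, the output multiplied by $H^{1/2}$ has covariance at most $O(\ell\bar\rho^2/n)\Phi_\tau^2$.

*Mean.* For SGD, the mean output is exactly $(I-r_\tau(H))w^\circ$. For momentum, $\mathbb E\cos Y\theta=(1-\lambda)^\tau$. So the mean output is $(I-r_\tau(H)-e(H))w^\circ$, where
$$0\le e(\lambda)=\mathbb E\big[(1-\cos Y\theta)\mathbf 1_{|Y|>T}\big]\le\min\{2,\tau^2\lambda\}\cdot\frac2{n^2}\le\frac{4\varphi_\tau}n$$
by Hoeffding's inequality. This adds at most $16\sigma^2\Phi_\tau^2/n^2$ to $\mathbb EZZ^\top$ in part 1. It adds at most $16\|\Phi_\tau z\|^2/n^2$ to $\mathbb E\|Z\|^2$ in part 2. ∎

Define the bias of a run, and the progress made by doubling its length:
$$\beta(\tau)=\sum_im_ir_\tau(\lambda_i)^2\le b(\tau),\qquad \Delta(\tau)=\beta(\tau)-\beta(2\tau).$$
By (2), $r_\tau^2-r_{2\tau}^2\ge(1-e^{-2\lambda\tau})r_\tau^2$. Therefore
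$$\Delta(\tau)\ge\frac12\sum_im_ir_\tau(\lambda_i)^2\varphi_\tau(\lambda_i).\tag{4}$$

**Lemma 2 (Scout's decisions).** *With probability at least $0.9$, the following hold at every stage of every level, whenever the quantities involved are computed.*

1. *$\hat M\lesssim q^4(\tau+M(\tau))$ and $V\lesssim q^6\sigma^2(1+D(\tau))/n$.*
2. *If $\Delta(\tau)\ge3V$, then $\hat\Delta\ge V$. If $\hat\Delta\ge V$, then $\Delta(\tau)\ge V/3$.*
3. *At all times after line 3 of the stage, $\sqrt{\mathcal E(\hat w)}\le\sqrt{\beta(\tau)}+\sqrt{V/8}$.*

*Proof.* We list a bounded number of events for each stage. Each fails with conditional probability $O(1/q)$, given that all earlier events hold. Since $\hat M\ge\tau$, level $j$ has at most $j$ stages. The total failure probability is therefore $O(\sum_jj/(C_0j^3))\le0.1$.

*Estimates.* By Chebyshev's inequality, we may assume that each mean of $n$ squared Gaussians is within a factor $2$ of its expectation. In particular, $\sigma^2\le\hat\sigma^2\le8\sigma^2$. We prove by induction over the stages that
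$$1+D(\tau)\le\hat D(\tau)\le q^4(1+D(\tau)).\tag{5}$$
Summing geometric series for each eigenvalue gives
$$\tfrac12M(\tau)\le\sum_{t=1,2,4,\dots,\tau}(\tau/t)D(t)\le4M(\tau).$$
So (5) implies $\tau+M(\tau)/2\le\hat M\le4q^4(\tau+M(\tau))$, and part 1 follows. It also implies that passing line 2 ensures $n\ge q^2(2\tau+M(2\tau))/8$. Lemma 1 then applies to both runs of this stage and to the probe of the next stage.

For that probe, Markov's inequality lets us assume $\|Z\|\le\|\Phi_\tau z\|/8$. By (2), $(1-1/e)\varphi_\tau\le1-r_\tau\le2\varphi_\tau$. Hence
$$\tfrac12\|\Phi_\tau z\|\le\|v\|_H\le3\|\Phi_\tau z\|.$$
This also holds at $\tau=1$, where $\|v\|_H=\|\Phi_1z\|$.

The variable $X=\|\Phi_\tau z\|^2/D(\tau)$ has mean $1$ and satisfies $\mathbb Ee^{-sX}\le(1+2s)^{-1/2}$. Taking $s=q^2/2$ gives $\Pr(X\le q^{-2})\le\sqrt e/q$. So we may assume $q^{-2}\le X\le q$. The probe then returns a value between $D(\tau)/(8q^2)$ and $18qD(\tau)$, which proves (5).

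*Runs.* Put $\nu=q^2\sigma^2(1+D(\tau))/n$. After line 2, $\nu\le\sigma^2$ and $\nu\le V/32$. By Lemma 1, the errors of $w$ and $w'$, multiplied by $H^{1/2}$, are $-u+Z$ and $-u'+Z'$. Here $\|u\|^2=\beta(\tau)$ and $\|u'\|^2=\beta(2\tau)$. Write $\Delta=\Delta(\tau)$. By (2) and (4),
$$\|\Phi_\tau u\|^2\le2\Delta,\qquad\|\Phi_{2\tau}u'\|^2\le8\Delta,\qquad\|u-u'\|^2\le\Delta.$$
By Lemma 1 and Markov's inequality, we may assume
$$\|Z\|^2,\ \|Z'\|^2\le\nu,\qquad\langle u,Z\rangle^2,\ \langle u',Z'\rangle^2\le\nu\Delta.$$
It follows that
$$|\mathcal E(w)-\mathcal E(w')-\Delta|\le4\sqrt{\nu\Delta}+\nu,\qquad\|w-w'\|_H\le\sqrt\Delta+2\sqrt\nu.$$
Also, every point passed to Compare has error at most $4\sigma^2$.

*Comparisons.* By (1), Compare$(w_1,w_2)$ has variance at most $40\sigma^2\|w_1-w_2\|_H^2/n$. So we may assume that its error is at most $\gamma_j\|w_1-w_2\|_H$, where $\gamma_j^2=q\sigma^2/n\le\nu/q$. Therefore
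$$|\hat\Delta-\Delta|\le5\sqrt{\nu\Delta}+3\nu\le\Delta/2+16\nu\le(\Delta+V)/2,$$
which proves part 2.

Suppose that line 3 keeps the worse of $\hat w$ and $w$. Then their errors differ by at most $\gamma_j(\sqrt{\mathcal E(\hat w)}+\sqrt{\mathcal E(w)})$, so the square roots differ by at most $\gamma_j$. Over level $j$ and all later levels, these losses sum to at most $\sum_{i\ge j}i\gamma_i=O(j\gamma_j)$. This is at most $\sqrt\nu$ for large $C_0$. Since $\sqrt{\mathcal E(w)}\le\sqrt{\beta(\tau)}+\sqrt\nu$, part 3 follows. ∎

### A.2 Proofs of Main Statements

**Proof of Theorem 1.**

*Upper bound.* Let $m=\lceil2t_\varepsilon+CQ(\varepsilon)/B\rceil$ and $\eta=2t_\varepsilon/m\le1$. Run $2m$ steps with learning rate $\eta$ and batch size $B$. After rescaling, this is Run$(m,2mB)$ on an instance with covariance $\eta H$. For that instance, $M(m)$ and $D(m)$ become $M(2t_\varepsilon)$ and $D(2t_\varepsilon)$.

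The bias is at most $\sum_im_ie^{-4\lambda_it_\varepsilon}\le b(t_\varepsilon)=4\varepsilon$. For large $C$, Lemma 1 bounds the variance by $\varepsilon$.

*Lower bound.* Take a schedule with $P$ samples and expected error at most $\varepsilon$, and put $\tau=t_\varepsilon$. Define
$$u_t=\sum_{s<t}\eta_s,\qquad L_t=\sigma^2+\mathbb E\,\mathcal E(w_t),\qquad v_t=\eta_t^2L_t/B_t.$$
For each eigenvalue $\lambda=\lambda_i$, define
$$\Pi_{s,t}=\prod_{s\le j<t}(1-\eta_j\lambda),\qquad r=\sum_ta_t\Pi_{0,t},\qquad F_s=\sum_{t>s}a_t\Pi_{s+1,t},\qquad V_i=\lambda^2\sum_sv_sF_s^2.$$
By (1) and the orthogonality of martingale differences,
$$\sum_im_ir(\lambda_i)^2+\sum_iV_i\le\varepsilon.\tag{6}$$
Since $\eta_j\le1$, we also have $(1-\lambda)^{u_t-u_s}\le\Pi_{s,t}\le e^{-\lambda(u_t-u_s)}$.

*The term $\tau$.* Call $t$ *late* if $u_t\ge\tau$. If the late iterates had total weight at most $1/2$, then $r>(1-\lambda)^\tau/2$. The bias would exceed $b(\tau)/4=\varepsilon$, contradicting (6). So their weight exceeds $1/2$. In particular $P\ge\tau$, and $1-r\ge\varphi_\tau/4$.

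*The term $D$.* Telescoping gives $\sum_s\eta_s\lambda F_s=1-r$. By Cauchy–Schwarz and $L_s\ge\sigma^2$,
$$V_i\ge\sigma^2(1-r)^2/P.$$
Summing over $i$ and using (6) gives $P\ge\sigma^2D(\tau)/(16\varepsilon)$.

*The term $M$.* Eigenvalues with $\lambda\tau<1$ contribute at most $D(\tau)\le P$ to $M(\tau)$. For the others, let
$$C_t=\sum_{s<t}v_s\Pi_{s+1,t}^2,\qquad P_i=\sum_t(\eta_t\lambda)^2\,\frac{C_t}{v_t}.$$
By (1), $L_t\ge\sum_i\lambda_i^2C_t(\lambda_i)$. Since $B_t=\eta_t^2L_t/v_t$, this gives $\sum_iP_i\le P$. It suffices to prove that
$$\lambda_i\tau\lesssim P_i+PV_i/\sigma^2\qquad\text{whenever }\lambda_i\tau\ge1.\tag{7}$$
Indeed, by (6) the right-hand sides sum to at most $2P$.

For $0<x\le1/2$ and $y>0$,
$$x\le16x^2/y+\log\big((1-x)^2+y\big).\tag{8}$$
If $y\ge4x$, the logarithm is at least $\log(1+2x)\ge x$. Otherwise the first term exceeds $4x$ and the logarithm is at least $-3x$.

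Let $t_0$ be the first index with $u_{t_0}\ge\tau/4$. Since $\tau\ge1/\lambda\ge2$, we have $u_{t_0}\le3\tau/4$. The Cauchy–Schwarz argument above, applied to the single iterate $w_{t_0}$, gives $\lambda^2C_{t_0}\gtrsim\sigma^2/P$.

Now $C_{t+1}=(1-\eta_t\lambda)^2C_t+v_t$. Sum (8) with $x=\eta_t\lambda$ and $y=v_t/C_t$. For every late $t$, we get
$$\lambda\tau/4\le X_t:=\lambda(u_t-u_{t_0})\le16P_i+\log(C_t/C_{t_0}).$$
If $P_i\ge\lambda\tau/128$, then (7) holds. Otherwise $C_t\ge C_{t_0}e^{X_t/2}$ for every late $t$.

In this case, group the late indices by $k=\lfloor X_t\rfloor$, which is at least $k_0=\lfloor\lambda\tau/4\rfloor$. Let $A_k$ be the total weight of group $k$. Within a group, $\Pi_{t,t'}\ge1/4$. Expanding the square and dropping nonnegative terms,
$$\frac{V_i}{\lambda^2}=\sum_{t,t'}a_ta_{t'}C_{t\wedge t'}\Pi_{t\wedge t',\,t\vee t'}\ge\frac{C_{t_0}}4\sum_{k\ge k_0}A_k^2e^{k/2}\ge\frac{C_{t_0}}{16\sum_{k\ge k_0}e^{-k/2}}\gtrsim C_{t_0}\lambda\tau.$$
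The second inequality uses Cauchy–Schwarz and $\sum_kA_k\ge1/2$. Thus $V_i\gtrsim\sigma^2\lambda\tau/P$, which proves (7). ∎

**Proof of Theorem 2.** Work on the event of Lemma 2 and fix $\varepsilon$. Let $\tau^\star$ be the least $\tau\in\{1,2,4,\dots\}$ with $\beta(\tau)\le16\varepsilon$. Since $\beta\le b$, every smaller power of two is less than $t_\varepsilon$, and $\tau^\star\le2t_\varepsilon$.

Call $i$ *slow* if $\lambda_it_\varepsilon\le1/4$. A slow direction has $(1-\lambda_i)^{2t_\varepsilon}\ge1/2$, so $\sum_{\text{slow}}m_i\le8\varepsilon$. As $b(0)>16\varepsilon$, some direction is not slow, and $D(t_\varepsilon)\ge1/16$. Theorem 1 now gives
$$\tau^\star+M(\tau^\star)+\sigma^2(1+D(\tau^\star))/\varepsilon\lesssim N.\tag{9}$$

*Progress before $\tau^\star$.* Let $\tau<\tau^\star$ be a stage. The directions that are not slow contribute more than $8\varepsilon$ to $\beta(\tau)$, and they have $\varphi_\tau\ge\tau/(4t_\varepsilon)$. By (4), $\Delta(\tau)\ge\varepsilon\tau/S$.

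Equations (2) and (4) also give $b(2\tau)-b(4\tau)\le8\Delta(\tau)$. Hence
$$16\varepsilon<\beta(\tau)\le\Delta(\tau)+b(2\tau)\le9K(\varepsilon)\Delta(\tau).$$
Combining the two bounds,
$$\max\{\Delta(\tau)/3,\ \varepsilon_0\}\ge\frac{\varepsilon}{3G}\qquad\text{for }\tau_0\le\tau<\tau^\star.\tag{10}$$

*Samples.* Let $J$ be the first level with $n\ge Cq^6GN$, for a large constant $C$. Since $G\le1+S\le2N$, we have $J\lesssim\log N$ and $2^J\lesssim GN\log^{18}N$.

At level $J$, (9) and Lemma 2(1) give $q^2\hat M\le n$ and $V\le\varepsilon/(3G)$ at every stage $\tau\le\tau^\star$. By (10) and Lemma 2(2), the level reaches line 3 of stage $\tau^\star$. By Lemma 2(3), $\mathcal E(\hat w)\le50\varepsilon$ from then on. Level $j$ uses $O(j2^j)$ samples, which proves the sample bound.

*Steps.* Let $\bar\tau$ be the least power of two that is at least $\max\{\tau^\star,\tau_0\}$. Suppose that some level continues past stage $\bar\tau$. By line 4 and Lemma 2(2), that stage has
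$$V\le\max\{3\Delta(\bar\tau),\varepsilon_0\}\le48\varepsilon.$$
Lemma 2(3) then gives $\mathcal E(\hat w)\le(4+\sqrt6)^2\varepsilon\le50\varepsilon$ from then on.

So until the guarantee takes effect, Scout enters only stages $\tau\le\bar\tau\lesssim S+\tau_0$ at levels $j\le J$. Each such level takes $O(\bar\tau)$ steps with SGD, or $O(\sqrt{\bar\tau J})$ steps with momentum. ∎

## B Proofs for Section 4.2

### B.1 Preliminaries

We hide a signal in the kernel of a Wishart matrix. The first lemma shows that a few queries cannot reveal whether there is a kernel.

**Lemma 3 (Hidden rank).** *Let $W=A^\top A$, where $A\in\mathbb R^{p\times k}$ has independent standard Gaussian entries. A procedure receives $m$ independent samples from $\mathcal N(0,W)$ and makes $m$ adaptive exact products $v\mapsto Wv$. If $k\ge16m$, its transcripts for $p=k-2$ and $p=k+2$ are within total variation distance $O(\sqrt{m/k})$.*

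*Proof.* Write the samples as the columns of $A^\top\Xi$, where $\Xi\in\mathbb R^{p\times m}$ is standard Gaussian. Let $\Xi=UL$ be its QR factorization, and reveal $L$ and $U^\top A$. The entries of $L$ are independent, with $L_{ii}^2\sim\chi^2_{p-i+1}$ and standard Gaussians above the diagonal. The matrix $U^\top A$ is standard Gaussian and independent of $L$. What remains of $W$ is $A'^\top A'$, where $A'$ has $p-m$ fresh Gaussian rows.

We may take the queries to be orthonormal. Suppose that the remainder $A'$ has $a$ independent standard Gaussian rows in the orthogonal complement of the earlier queries. For the next query $v$, rotate the rows so that $A'v$ lies on the positive first axis. This rotation depends only on $A'v$, so it is independent of the restriction of $A'$ to $v^\perp$.

Reveal the first row, which determines the product. It equals $\chi_av$ plus a standard Gaussian orthogonal to all queries so far. The other $a-1$ rows form a remainder of the same kind.

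The revealed data therefore depend on $p$ only through $2m$ independent chi-squared variables, each with at least $k/2$ degrees of freedom. With $\psi$ the digamma function,
$$\mathrm{KL}(\chi_a^2\,\|\,\chi_{a+4}^2)=\int_0^2\big(\psi(a/2+s)-\psi(a/2)\big)\,ds\le2\psi'(a/2)\lesssim1/a.$$
Pinsker's inequality finishes the proof. ∎

**The two priors.** Fix $k$ and $\lambda$ with $k^2\lambda\le1$. Draw $W$ as in Lemma 3 and, independently, $\theta\sim\mathcal N(0,I_k/k)$. Set
$$f=\sqrt k\,\lambda e_1,\qquad H_0=\frac W{36k}+\lambda I_k,\qquad H_1=H_0+ff^\top.$$
The instance has dimension $2k$, with
$$H=\operatorname{diag}(I_k/2,\ H_1),\qquad w^\star=(\theta,\ H_1^{-1}f),\qquad\sigma=1.$$
The *easy* prior has $p=k+2$, and the *hard* prior has $p=k-2$. The signal in the second block is
$$s=f^\top H_1^{-1}f=\frac g{1+g},\qquad\text{where }g=f^\top H_0^{-1}f.$$

Under the easy prior, the inverse Wishart formula gives $\mathbb EW^{-1}=I$. So $\mathbb Eg\le36k^2\lambda^2$.

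Under the hard prior, let $\Pi$ project onto the kernel of $W$, which is a uniformly random plane. Then
$$k\lambda\|\Pi e_1\|^2\le g\le k\lambda\|\Pi e_1\|^2+36k^2\lambda^2\,e_1^\top W^+e_1.$$
Here $\|\Pi e_1\|^2\sim\mathrm{Beta}(1,k/2-1)$. So $k\|\Pi e_1\|^2$ has mean $2$, and is below $\delta$ with probability at most $\delta/2$. By rotation invariance, $\mathbb E\,e_1^\top W^+e_1=k^{-1}\mathbb E\operatorname{tr}(AA^\top)^{-1}=(k-2)/k$.

Call an instance *good* if $\|W\|\le9k$, $\ 1/2\le\|\theta\|^2\le3/2$, and
$$s\le C_1k^2\lambda^2\ \ \text{(easy prior)},\qquad\lambda/C_1\le s\le C_1\lambda\ \ \text{(hard prior)}.$$
For a large absolute constant $C_1$ and all large $k$, each prior gives a good instance with probability at least $0.99$. Good instances satisfy Assumptions 1 and 2, and have $b(0)\ge1/4$. They also satisfy
$$b(t)\le4^{-t}+se^{-2\lambda t},\qquad M(t)\le kt,\qquad D(t)\le2k.\tag{11}$$

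**Lemma 4 (Hidden signal).** *Let $k\ge C_2T$ and $k^2\lambda\le1/C_2$, for a large absolute integer $C_2$. Consider an optimizer that uses at most $T$ steps and at most $1/(k\lambda^2)$ samples. For every event $\mathcal A$ determined by its transcript and internal randomness,*
$$\Pr_{\rm hard}\Big(\text{the instance is good, }\mathcal A\text{ holds, and every output has }\mathcal E\ge\frac{\lambda}{2C_1}\Big)\ge\Pr_{\rm easy}(\mathcal A)-0.1.$$

*Proof.* For an output whose second block is $w_1$, define its *gain* as
$$2\langle f,w_1\rangle-w_1^\top H_1w_1=s-\|w_1-H_1^{-1}f\|_{H_1}^2.$$
The gain is at most $s$, and the error of the output is at least $s$ minus the gain.

Let $\mathcal B$ be the event that all outputs have gain at most $C_1k^2\lambda^2$. It holds on every good easy instance. On a good hard instance, it forces every output to have error at least $\lambda/(2C_1)$. So it suffices to show that the probabilities of $\mathcal A\cap\mathcal B$ under the two priors differ by at most $0.08$.

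First change the label noise variance from $1$ to $1-s$. On a good instance $s\le C_1\lambda$, so the total KL divergence of the samples is at most $s^2/(k\lambda^2)\le C_1^2/k$. Including the instances that are not good, this changes probabilities by at most $0.02$ under each prior.

After the change, a sample can be generated as
$$x=(x_0,\ f\omega+x_1),\qquad y=\langle\theta,x_0\rangle+\omega,$$
where $x_0\sim\mathcal N(0,I/2)$, $x_1\sim\mathcal N(0,H_0)$ and $\omega\sim\mathcal N(0,1)$ are independent. Let $\Omega$ be the covariance of $(x,y)$. Given $\theta$, a sample from $\mathcal N(0,\Omega)$ needs one sample from $\mathcal N(0,W)$. A product with $\Omega$ needs one product with $W$.

A query with $v=(w,-c)\ne0$ is answered by a function of $\sum_{i\le B}z_i\langle z_i,v\rangle$, where $z_i\sim\mathcal N(0,\Omega)$. Put $\rho^2=v^\top\Omega v$. Conditioning on the values $\langle z_i,v\rangle$ shows that this sum has the law of
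$$\chi_B^2\,\Omega v+\chi_B\,\rho\Big(z-\frac{\langle z,v\rangle}{\rho^2}\Omega v\Big),$$
where $z\sim\mathcal N(0,\Omega)$ is independent of $\chi_B$. So one sample and one product simulate a step of any batch size.

Each gain needs one more product. Lemma 3 with $m=2T+1$ bounds the remaining total variation distance by $0.01$. The three errors sum to $0.05$. ∎

### B.2 Proofs of Main Statements

**Proof of Theorem 3.** In this proof, constants may depend on $\Gamma$. Take $k=C_2T$, $\lambda=1/R$, and
$$\varepsilon_{\rm easy}=10C_1k^2\lambda^2,\qquad\varepsilon_{\rm hard}=\frac{\lambda}{4C_1\Gamma}.$$
For large $C$, both targets are admissible on good instances, and $k^2\lambda\le1/C_2$.

By Theorem 1 and (11), $N(\varepsilon)\lesssim k\,(S(\varepsilon/5)+1/\varepsilon)$. On good easy instances, (11) gives $S(\varepsilon_{\rm easy}/5)\le\log_2R$, so $N(\varepsilon_{\rm easy})\lesssim R^2$. On good hard instances, it gives $S(\varepsilon_{\rm hard}/5)\lesssim R$, so $N(\varepsilon_{\rm hard})\lesssim kR$. These are the parameter bounds in (a) and (b).

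Let $P=\lfloor1/(240C_1\Gamma k\lambda^2)\rfloor$, which is at least $k$ for large $C$. Stop the optimizer after $T$ steps, or just before a request that would bring its total above $P$ samples. Let $\mathcal A$ be the event that it is stopped for the second reason.

*The stopped optimizer cannot solve the easy instance.* Give it $W$ and all $P$ samples. The posterior of $\theta$ is Gaussian with precision $kI+X^\top X$, where $X\in\mathbb R^{P\times k}$ holds the first blocks of the features. Except with probability $e^{-k/2}$, this precision is at most $6PI$.

By Anderson's inequality, a Gaussian puts no more mass on a ball than on the ball of the same radius centered at its mean. So each output has error at most $k/(24P)$ with probability at most $\Pr(\chi_k^2\le k/2)\le e^{-k/16}$. We have $k/(24P)\ge\Gamma\varepsilon_{\rm easy}$. By a union bound, the stopped optimizer reaches $\Gamma\varepsilon_{\rm easy}$ with probability at most $0.01$.

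*Conclusion.* Suppose that (a) fails on every good easy instance. Then on each of them, the original optimizer reaches $\Gamma\varepsilon_{\rm easy}$ within $T$ steps with probability above $2/3$. Therefore
$$\Pr_{\rm easy}(\mathcal A)\ge0.99\cdot\tfrac23-0.01=0.65.$$
By Lemma 4, there is a good hard instance on which the following has probability at least $1/2$. The optimizer requests more than $P$ samples, and all its earlier outputs have error at least $2\Gamma\varepsilon_{\rm hard}$. Since
$$P\gtrsim R^2/k\gtrsim(R/T^2)\,N(\varepsilon_{\rm hard}),$$
this proves (b). ∎

**Proof of Corollary 1.** Take $k=C_2T$ and $\lambda=(kP)^{-1/2}$. Then $1/(k\lambda^2)=P$, and $k^2\lambda=\sqrt{k^3/P}$ is small.

On a good easy instance, $s\lesssim k/P$. By Lemma 1 and (11), the SGD version of Run$(\lceil\log_2P\rceil,\lfloor P/2\rfloor)$ has expected error $O(k/P)$. Since $D(t)\ge k/4$ for $t\ge1$, Theorem 1 gives $\mathcal E^\star(P)\gtrsim k/P$. So these instances are of the kind described in (a).

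On a good hard instance, use Run$(\tau,\lfloor P/2\rfloor)$ with $\tau$ a small multiple of $P/k$. By (11), $b(\tau)\lesssim1/\tau$. Lemma 1 then gives $\mathcal E^\star(P)\lesssim k/P$.

Stop the optimizer after $T$ steps, and let $\mathcal A$ be the event that it has already halted. If (a) fails, then $\Pr_{\rm easy}(\mathcal A)\ge0.66$. By Lemma 4, on some good hard instance, with probability at least $1/2$, the final error is at least
$$\frac{\lambda}{2C_1}\asymp\sqrt{\frac P{k^3}}\cdot\frac kP\gtrsim\sqrt{\frac P{T^3}}\;\mathcal E^\star(P).$$
This proves (b). ∎

**Proof of Proposition 1.** Each $B_t$ is chosen before its batch is drawn. So $\mathbb Ew_T$ is the gradient descent iterate, and Jensen's inequality gives $\mathbb E\,\mathcal E(w_T)\ge b(T)$.

Since $H\preceq I/2$, conditioning on the past gives
$$\mathbb E_t\,\mathcal E(w_{t+1})=\mathcal E(w_t)-2\|\nabla_t\|^2+\|\nabla_t\|_H^2+\frac{\operatorname{tr}(H\Sigma(w_t))}{B_t}\le\mathcal E(w_t)-\|\nabla_t\|^2.$$
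Hence $\mathbb E\sum_{t\ge0}\|\nabla_t\|^2\le b(0)\le\sigma^2$. With probability at least $0.9$, this sum is at most $10\sigma^2$. On that event, (1) and Cauchy–Schwarz give
$$\sum_{t<T}B_t\ge\sigma^2\operatorname{tr}(H)\sum_{t<T}\|\nabla_t\|^{-2}\ge\frac{T^2\operatorname{tr}(H)}{10}$$
for every $T$. ∎
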